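\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\NZ}{\widehat{Z}}
\DeclareMathOperator{\tr}{tr}

\title{An Exclusion Principle for Permutation-Equivariant\\ Batch Transformations in Self-Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hard whitening and other spectral transformations prevent collapse by letting the samples of a mini-batch interact. The same interaction might produce a small loss and a full-rank output from a representation with few invariant features. We bound this effect for every map that commutes with permutations of the batch, assuming only i.i.d.\ images and conditionally i.i.d.\ views. The alignment loss of any such map is at least $(1+\pi^2)^{-1}\sum_i\mu_i\,\E\lambda_i$, where $\mu_1\le\mu_2\le\cdots$ is the spectrum of the augmentation Laplacian and $\lambda_1\ge\lambda_2\ge\cdots$ is the spectrum of the output batch. This holds at every batch size and dimension. A whitened output can beat the population optimum, but by a factor of at most $\pi^2/4$. We also prove that whitening is universal in this class. If any such map reaches loss and rank deficiency $\varepsilon\le1/2$ per feature at batch size $m$, then a suitable per-sample encoder followed by uncentered ZCA whitening, or by logarithmically many IterNorm steps, reaches $O(\varepsilon)$ at batch size $O(m\log^2(1/\varepsilon))$. Under spectral gap conditions we obtain guarantees for linear probes and for the recovery of bounded eigenfunctions. The main proof converts the output batch into antisymmetric functions and applies the Pauli exclusion principle.
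\end{abstract}

\section{Introduction}

A joint embedding network is trained to give similar outputs on two views of an image, and something must stop it from collapsing. Hard whitening does so by whitening each mini-batch before the loss is computed \citep{ermolov,hua,weng22}. \citet{weng24} asked which other functions can play this role. They introduced spectral transformations (ST) and designed one of them, IterNorm with trace loss (INTL), which performs well with small batches.

The guarantee behind these methods is that each transformed batch has high rank. One would like to conclude that the encoder has learned many different invariant features. For a function of a single sample that is whitened over the whole population, this follows from Ky Fan's principle. For a transformed batch it does not, because every output depends on all the inputs. A batch has far more invariant functions than a sample has: one invariant bit per image gives $2^m$ orthogonal invariant functions of $m$ images. Networks are known to exploit such interactions through batch normalization \citep{he,chen}. Nor can the gap be closed by concentration of the sample covariance. Learned embeddings need not have controlled moments, and INTL is run with batches much smaller than the embedding dimension.

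This leaves two questions. What does a small loss on transformed batches certify about the representation? And how much can any transformation, spectral or not, gain over whitening? We answer both, up to universal constants in the loss, for all maps that treat the samples of a batch symmetrically. Throughout, images are i.i.d.\ and the two views are conditionally i.i.d. Our contributions are the following.
\begin{itemize}
\item We prove that the $i$-th eigenvalue of the output batch costs, up to the factor $1+\pi^2$, at least as much as the $i$-th most invariant feature of a single sample (Theorem~\ref{theo:main}). For whitened outputs the factor is $\pi^2/4$ (Theorem~\ref{theo:white}). Nothing is assumed about batch size, dimension or moments. The factor cannot be $1$, and no finite factor works for per-device statistics.
\item We prove that ZCA whitening and IterNorm, with a suitable encoder, match every such map up to a constant factor in the objective and a squared logarithm in the batch size (Theorem~\ref{theo:univ}). Both sides are compared with one population problem, in which the batch size appears only as a bound on the norm of the features.
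\item We prove recovery of bounded eigenfunctions at large batch size when the augmentation operator has a spectral gap (Theorem~\ref{theo:large}). We also prove a linear probe bound for the untransformed embedding, which is informative when there is an eigengap at the embedding dimension and the batch is several times that dimension (Theorem~\ref{theo:probe}).
\end{itemize}
These results concern the expected objective. They make no claim about training dynamics.

\section{Related Work}

\textbf{Whitening loss} has been implemented by Cholesky whitening \citep{ermolov}, ZCA whitening \citep{hua}, and channel whitening, which orthogonalizes the samples \citep{weng22}. The last paper shows that matching a fixed whitened target requires only a full-rank embedding matrix. \citet{weng24} show that the trace loss after IterNorm \citep{huang} is minimized when one batch has equal eigenvalues. Neither statement involves the distribution of the views.

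\textbf{Spectral theories of SSL} identify the optima of population objectives with leading eigenfunctions of an augmentation operator, and derive downstream guarantees from this \citep{haochen,balestriero}. \citet{luthra} carry this out for whitening under an exact population constraint. \citet{dai} expand the bias of a batch-normalized objective to order $1/m$ for a fixed encoder, with a coefficient that depends on its fourth moments. Our bounds are uniform over encoders and hold for every $m$. In this respect they resemble the InfoNCE bound on mutual information, which is also valid at every batch size \citep{poole}.

\textbf{Leakage through batch statistics} led \citet{he} to shuffle samples across devices, and \citet{chen} to aggregate statistics over all devices. \citet{ermolov} argue informally that whitening is safe because no trainable layer follows it. Our results bound the gain from global statistics even when arbitrary equivariant layers follow. They also show that a small gain is possible with no such layer.

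\textbf{Tensorization and antisymmetry.} Maximal correlation does not increase under independent repetition \citep{witsenhausen}. This controls one eigenvalue, and Theorem~\ref{theo:main} extends it to the whole spectrum for equivariant maps. The ingredients of our proof are classical: the Pauli bound on one-particle density matrices \citep{coleman}, its use for lower bounds on energy \citep{lieb}, and the description of subspaces by minors that underlies determinantal measures \citep{lyons}. \citet{pfau} use determinants to obtain a variational principle for several eigenfunctions. To our knowledge, the reduction of arbitrary equivariant maps to antisymmetric functions, and the resulting inequalities, are new.

\section{Batch Transformation beyond Spectral Transformation}

\subsection{Preliminary and Notation}

\paragraph{Views and invariant features.}
Let $x,x'$ be conditionally i.i.d.\ views of a random image, with common law $\nu$ on a standard Borel space $\cX$. The operator $(Au)(x)=\E[u(x')\mid x]$ on $L^2(\nu)$ satisfies $0\preceq A\preceq I$. We call $H=I-A$ the augmentation Laplacian. The alignment loss of a per-sample map $f$ is
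\[
\cD(f)=\tfrac12\E\|f(x)-f(x')\|^2=\langle f,Hf\rangle ,
\]
where operators act coordinatewise. Let $0=\mu_1\le\mu_2\le\cdots\le1$ be the min--max values of $H$, which are its eigenvalues when $A$ is compact and has infinite rank. We set $\mu_i=1$ for $i>\dim L^2(\nu)$, and write
\[
M_r=\mu_1+\cdots+\mu_r,\qquad M_0=0 .
\]
For $r\le\dim L^2(\nu)$, the principle of \citet{fan} says that $M_r$ is the infimum of $\cD(f)$ over $f:\cX\to\R^r$ with $\E ff^T=I$. So $M_r$ is the optimal population whitening loss. It is small compared with $r$ exactly when there are $r$ orthonormal features that are nearly invariant on average.

\paragraph{Spectral transformation.}
A batch consists of $m$ independent pairs, written $X=(x_1,\dots,x_m)$ and $X'=(x_1',\dots,x_m')$. An encoder $z$ gives $Z=[z(x_1),\dots,z(x_m)]$ and $\Sigma=ZZ^T/m$. We do not center unless we say so. An ST outputs $\NZ=g(\Sigma)Z$. ZCA whitening sends every nonzero singular value of $Z/\sqrt m$ to $1$. By Theorem 1 of \citet{weng24}, IterNorm with $T$ steps sends a singular value $\sigma$ to
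\begin{equation}\label{eqn:iternorm}
p^{\circ T}\big(\sigma/\sqrt{\tr\Sigma}\big),\qquad p(t)=\tfrac12(3t-t^3).
\end{equation}
Both keep the singular vectors, and both are taken to map $0$ to $0$.

\subsection{Batch Transformation}

We retain only one property of ST.

\begin{defn}[\textbf{Batch transformation}]
A batch transformation is a measurable map $\Psi:\cX^m\to\R^{d\times m}$ that is equivariant: permuting the samples permutes the columns of $\Psi$ in the same way. Its singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, and its spectrum is $\lambda_i=\sigma_i^2$. Its alignment loss, its deficiency at rank $r$, and their sum are
\[
\cL(\Psi)=\tfrac12\E\|\Psi(X)-\Psi(X')\|_F^2,\qquad
\Delta_r(\Psi)=\E\sum_{i\le r}(1-\sigma_i)_+^2,\qquad
\cJ_r=\cL+\Delta_r .
\]
\end{defn}

For an ST we take $\Psi=\NZ/\sqrt m$, so that the $\lambda_i$ are the eigenvalues of $\Sigma_{\NZ}=\NZ\NZ^T/m$. A whitened output of rank $r$ has $\Delta_r=0$. The map $\Psi$ includes the encoder. It may contain centering, batch normalization over the whole batch, batch or channel whitening, Sinkhorn normalization, attention between samples, and $L_2$ normalization, in any order. Randomness that is shared by the two branches and independent of the data, such as a random grouping of channels, is handled by conditioning on it.

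\paragraph{How much spectrum can a small loss buy?}
Ky Fan's principle is of little use on $\cX^m$, since there the value $\mu_2$ is repeated at least $m$ times. For a whitened output of rank $r$, tensorization of maximal correlation gives $\cL\ge(r-1)\mu_2$. This is vacuous as soon as the data has one invariant bit. Our main result restores the full spectrum.

\begin{theo}[\textbf{Exclusion principle}]\label{theo:main}
For all $m,d\ge1$ and every batch transformation $\Psi$,
\[
\sum_{i\ge1}\mu_i\,\E\lambda_i\;\le\;(1+\pi^2)\,\cL(\Psi).
\]
\end{theo}

The proof is in Appendix~\ref{app:main} and has three steps. We first smooth $\Psi$, so that changing all views at once can be compared with changing one view at a time. We then map each output matrix, in a Lipschitz way, to a unit vector of minors. These minors are antisymmetric in the samples they involve. Finally, an antisymmetric function of $k$ samples cannot use any feature twice, so it pays at least $\mu_1+\cdots+\mu_k$.

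Theorem~\ref{theo:main} is also a certificate for a trained network. Suppose $\Psi$ sees each view only through a per-sample encoding $h(x)$, such as a backbone output. The pair $h(x),h(x')$ is again conditionally i.i.d., so the theorem holds with the $\mu_i$ of this pair. In particular,
\begin{equation}\label{eqn:tail}
\mu_{k+1}\;\E\sum_{i>k}\lambda_i\le(1+\pi^2)\,\cL(\Psi).
\end{equation}
If the encoding carries only $k$ nearly invariant features, then no equivariant layers placed on top of it can put much spectrum beyond rank $k$ at small loss.

Asymmetric architectures are covered as well. Let $(x_j,y_j)$ be any i.i.d.\ pairs, let $\Psi$ be square integrable, and let $\Psi'$ be any target branch. Then
$\E\|\Psi(X)-\Psi'(Y)\|_F^2\ge\E\|\Psi(X)-\E[\Psi(X)\mid Y]\|_F^2$.
The right side is $\cL(\Psi)$ for the model in which $y$ is the image.

\section{Whitening is Universal}

\subsection{Theoretical Analysis}

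To compare different transformations we must keep track of the batch size. Call a per-sample map $f$, with values in a separable Hilbert space, \emph{$m$-admissible} if
\[
\E\, f(x)\otimes f(x)\preceq I\qquad\text{and}\qquad\|f(x)\|^2\le m\quad\text{almost surely}.
\]
The second condition limits the use of rare features. For example, the normalized indicator of an event is admissible exactly when the event has probability at least $1/m$. Define
\[
\Gamma(r,m)=\inf_{f\ m\text{-admissible}}\Big\{\cD(f)+\big(r-\E\|f\|^2\big)_+\Big\}.
\]
This problem involves no batches, and it is convex in the kernel $\langle f(x),f(y)\rangle$.

\begin{theo}\label{theo:white}
For every batch transformation $\Psi$ of batch size $m$ and every $r\ge1$,
\[
M_r\le\Gamma(r,m)\le\frac{\pi^2}{4}\Big(\sqrt{\cL(\Psi)}+\sqrt{\Delta_r(\Psi)}\Big)^2\le\frac{\pi^2}{2}\,\cJ_r(\Psi).
\]
In particular, a whitened output of rank $r$ has $\cL(\Psi)\ge\frac{4}{\pi^2}M_r$.
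\end{theo}

The proof is in Appendix~\ref{app:white}. Ordinary whitening nearly attains $\Gamma$.

\begin{theo}[\textbf{Universality}]\label{theo:univ}
There is a universal constant $C$ with the following property. For all $r,m\ge1$ and $\delta\in(0,\frac12]$ there is an encoder $z:\cX\to\R^r$ such that, at every batch size $n\ge300\,m\log^2(1/\delta)$, uncentered ZCA whitening of $z$ satisfies
\[
\cJ_r\le C\big(\Gamma(r,m)+r\delta\big).
\]
The same bound holds for uncentered IterNorm with any $T\ge C\log(r/\delta)$, both for $\cJ_r$ and for the expected trace loss $\E\sum_{a\le r}(1-(\Sigma_{\NZ})_{aa})^2$.
\end{theo}

The proof is in Appendix~\ref{app:univ}. Suppose now that some batch transformation, of any dimension and architecture, has $\cJ_r\le\varepsilon r$ at batch size $m$, with $0<\varepsilon\le\frac12$. Theorems~\ref{theo:white} and~\ref{theo:univ} with $\delta=\varepsilon$ show that ZCA and IterNorm reach $\cJ_r=O(\varepsilon r)$, with the same $r$, at batch size $O(m\log^2(1/\varepsilon))$. Functions beyond whitening may be easier to train or more stable numerically. Their advantage in the attainable trade-off between invariance and rank is limited to these factors.

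\paragraph{Connection to hard whitening.}
Batch whitening has $r=d$, and channel whitening has $r=m$. Thus channel whitening with a small loss certifies $m$ orthonormal population features that are nearly invariant on average, although no covariance matrix is estimated accurately. It is matched, in the above sense, by batch whitening in dimension $m$.

\paragraph{Connection to soft whitening.}
Take $\Psi=Z/\sqrt m$ and $r=d$. Since $|1-\sigma|\le|1-\sigma^2|$ for $\sigma\ge0$, we have $\Delta_d\le\E\|\Sigma-I\|_F^2$. So Theorem~\ref{theo:white} also applies to covariance penalties, including when the encoder contains batch normalization over the whole batch.

\subsection{IterNorm with Trace Loss}

The implementation of INTL uses channel whitening, so that $\NZ^T\NZ/d\preceq I$, and it normalizes the columns $\hat z_j$ before comparing the views. The following statement applies to this form, with $m\ll d$ allowed.

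\begin{proposition}\label{prop:intl}
Let $\NZ$ be equivariant with $\NZ^T\NZ/d\preceq I$. With $0/0=0$, put
\[
\ell=\frac1m\E\sum_j\Big\|\frac{\hat z_j}{\|\hat z_j\|}-\frac{\hat z_j'}{\|\hat z_j'\|}\Big\|^2,\qquad
\tau=\frac1m\E\sum_j\Big(1-\frac{\|\hat z_j\|^2}{d}\Big)^2 .
\]
Then $M_k\le\frac{1+\pi^2}{2}\,m\ell$ for every integer $1\le k\le m(1-\sqrt\tau)$.
\end{proposition}

The proof is in Appendix~\ref{app:intl}. The trace loss determines how many features are certified, and the alignment loss determines how invariant they are. Since $p(t)\le3t/2$, IterNorm has $m(1-\sqrt\tau)\le(9/4)^T$. Certifying a constant fraction of $m$ features in this way therefore needs $T=\Omega(\log m)$.

\section{Guarantees for the Learned Representation}

\subsection{Recovery of Eigenfunctions}

For a fixed, sufficiently regular distribution, the constant factor disappears as the batch grows. Let $\Psi$ have $r$ rows and satisfy $\Psi\Psi^T\preceq I$, as ZCA and IterNorm do. Consider alignment with a linear trace loss,
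$\mathcal R(\Psi)=\cL(\Psi)+\E\tr(I_r-\Psi\Psi^T)$.
Let $P_\Psi$ be the projection onto the row space of $\Psi$, and write $\phi(X)=(\phi(x_j))_{j\le m}$.

\begin{theo}\label{theo:large}
Assume that $\mu_2>0$, and that $H$ has orthonormal eigenfunctions $\phi_1,\dots,\phi_r$ with eigenvalues $\mu_1,\dots,\mu_r$ and $|\phi_a|\le\beta$. Put $\eta=\beta\sqrt{r/(m\mu_2)}$. Every batch transformation with $m\ge2$, $r$ rows and $\Psi\Psi^T\preceq I$ satisfies
\[
\mathcal R(\Psi)\ge M_r+\sum_{a\le r}(\mu_{r+1}-\mu_a)\big(\mathrm{res}_a-2\eta-\eta^2\big),\qquad
\mathrm{res}_a=\frac1m\E\|(I-P_\Psi)\phi_a(X)\|^2 .
\]
As $m\to\infty$, the infimum of $\mathcal R$ over these maps tends to $M_r$. Along any sequence with $\mathcal R\to M_r$, we have $\mathrm{res}_a\to0$ whenever $\mu_a<\mu_{r+1}$.
\end{theo}

The proof is in Appendix~\ref{app:large}. For an ST, the row space of $\Psi$ lies in that of $Z$. The leading eigenfunctions are then approximated, on a fresh batch, by linear functions of the embedding. The encoder may change arbitrarily with $m$.

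\subsection{Transfer to Downstream Tasks}

Let $c(x)$ be a label with finitely many values. Let $\alpha=\Pr[c(x)\ne c(x')]$, and let $q$ be the largest class probability. We train a linear probe on $m-1$ i.i.d.\ labelled views. For each class with at most $2qm$ examples, we regress its indicator on $z(x)$ by minimum-norm least squares. Other classes get weight zero. The probe predicts the class with the largest score.

\begin{theo}\label{theo:probe}
Let $z:\cX\to\R^r$ be measurable and assume $\mu_{r+1}>0$. Let $\Psi$ be a batch transformation whose rows lie in the row space of $Z$, for example any ST. For a universal constant $C$, the expected test error of the probe is at most
\[
C\,\frac{q\,\cJ_r(\Psi)+\alpha}{\mu_{r+1}}+\frac{2r+1/q}{m}.
\]
\end{theo}

The proof is in Appendix~\ref{app:probe}. Centered transformations are covered by appending a constant coordinate to $z$ and the row $m^{-1/2}\mathbf 1^T$ to $\Psi$. With about $r$ balanced classes, $q\cJ_r$ is the objective per dimension. The bound is informative when this and $\alpha$ are small compared with $\mu_{r+1}$, which by Theorem~\ref{theo:white} requires $M_r/r\ll\mu_{r+1}$. The term $\alpha/\mu_{r+1}$ is familiar from population theory \citep{haochen}. Here it comes from the mini-batch loss, with a batch size linear in the dimension and no moment assumption.

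\subsection{Necessity of the Constant and of Equivariance}

\begin{proposition}\label{prop:const}
There is a view distribution for which, at every sufficiently large $m$, some batch transformation with $\Psi\Psi^T=I_3$ has $\cL(\Psi)<M_3$. Outside an event of exponentially small probability, it is Cholesky whitening of a fixed encoder.
\end{proposition}

\begin{proposition}\label{prop:device}
There is a view distribution with $M_r=r-2$ for all $r\ge3$ that has the following property. Split the batch into $r$ devices of $n$ samples each. Some map that is equivariant under all permutations preserving this partition has $\cL=0$, and $\Delta_r\to0$ as $n\to\infty$.
\end{proposition}

The proofs are in Appendices~\ref{app:const} and~\ref{app:device}. By Proposition~\ref{prop:const}, the exact Ky Fan inequality is false for batches. By Proposition~\ref{prop:device}, per-device statistics can make one invariant bit look like any number of invariant features. Together with Theorem~\ref{theo:white}, this gives a precise justification for the global statistics of \citet{chen}.

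\section{Conclusion}

Permutation equivariance alone makes a batch transformation pay, up to a universal factor, the population price for every eigenvalue of its output. A small whitening loss therefore certifies invariant features at every batch size, and whitening is close to optimal among all equivariant maps.

Several things are not settled. The best constant for whitened outputs lies in $(1,\pi^2/4]$, and we do not know its value. We do not know whether the logarithms in Theorem~\ref{theo:univ} are needed. The features certified by Theorems~\ref{theo:main} and~\ref{theo:white} may be nonlinear functions of the encoding, and our linear guarantees need the extra assumptions of Section 5. Sampling without replacement is not covered.

\section*{Reproducibility Statement}

Appendix~\ref{app:props} proves the propositions and Appendix~\ref{app:theos} proves the theorems. Beyond textbook facts and Ky Fan's principle, we use two matrix inequalities. Mirsky's inequality states that $\sum_i(\sigma_i(W)-\sigma_i(W'))^2\le\|W-W'\|_F^2$. The Golden--Thompson inequality states that $\tr e^{U+V}\le\tr(e^Ue^V)$ for symmetric $U,V$.

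\begin{thebibliography}{99}\small
\bibitem[Ahlswede and Winter(2002)]{ahlswede} R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. \emph{IEEE Trans. Inf. Theory}, 48, 2002.
\bibitem[Balestriero and LeCun(2022)]{balestriero} R. Balestriero and Y. LeCun. Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods. \emph{NeurIPS}, 2022.
\bibitem[Chen et al.(2020)]{chen} T. Chen, S. Kornblith, M. Norouzi, and G. Hinton. A simple framework for contrastive learning of visual representations. \emph{ICML}, 2020.
\bibitem[Coleman(1963)]{coleman} A. J. Coleman. Structure of fermion density matrices. \emph{Rev. Mod. Phys.}, 35, 1963.
\bibitem[Dai et al.(2026)]{dai} B. Dai, N. Li, and D. Schuurmans. Spectral ghost in representation learning: A unified view from component analysis to self-supervised learning. arXiv:2601.20154, 2026.
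\bibitem[Ermolov et al.(2021)]{ermolov} A. Ermolov, A. Siarohin, E. Sangineto, and N. Sebe. Whitening for self-supervised representation learning. \emph{ICML}, 2021.
\bibitem[Fan(1949)]{fan} K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations I. \emph{PNAS}, 35, 1949.
\bibitem[HaoChen et al.(2021)]{haochen} J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}, 2021.
\bibitem[He et al.(2020)]{he} K. He, H. Fan, Y. Wu, S. Xie, and R. Girshick. Momentum contrast for unsupervised visual representation learning. \emph{CVPR}, 2020.
\bibitem[Hua et al.(2021)]{hua} T. Hua, W. Wang, Z. Xue, S. Ren, Y. Wang, and H. Zhao. On feature decorrelation in self-supervised learning. \emph{ICCV}, 2021.
\bibitem[Huang et al.(2019)]{huang} L. Huang, Y. Zhou, F. Zhu, L. Liu, and L. Shao. Iterative normalization: Beyond standardization towards efficient whitening. \emph{CVPR}, 2019.
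\bibitem[Kittaneh(1985)]{kittaneh} F. Kittaneh. On Lipschitz functions of normal operators. \emph{Proc. Amer. Math. Soc.}, 94, 1985.
\bibitem[Lieb and Thirring(1975)]{lieb} E. H. Lieb and W. E. Thirring. Bound for the kinetic energy of fermions which proves the stability of matter. \emph{Phys. Rev. Lett.}, 35, 1975.
\bibitem[Luthra et al.(2026)]{luthra} A. Luthra, L. Bryant, T. Zhu, and T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.
\bibitem[Lyons(2003)]{lyons} R. Lyons. Determinantal probability measures. \emph{Publ. Math. IH\'ES}, 98, 2003.
\bibitem[Pfau et al.(2024)]{pfau} D. Pfau, S. Axelrod, H. Sutterud, I. von Glehn, and J. S. Spencer. Accurate computation of quantum excited states with neural networks. \emph{Science}, 385, 2024.
\bibitem[Poole et al.(2019)]{poole} B. Poole, S. Ozair, A. van den Oord, A. Alemi, and G. Tucker. On variational bounds of mutual information. \emph{ICML}, 2019.
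\bibitem[Weng et al.(2022)]{weng22} X. Weng, L. Huang, L. Zhao, R. M. Anwer, S. Khan, and F. S. Khan. An investigation into whitening loss for self-supervised learning. \emph{NeurIPS}, 2022.
\bibitem[Weng et al.(2024)]{weng24} X. Weng, Y. Ni, T. Song, J. Luo, R. M. Anwer, S. Khan, F. S. Khan, and L. Huang. Modulate your spectrum in self-supervised learning. \emph{ICLR}, 2024. arXiv:2305.16789.
\bibitem[Witsenhausen(1975)]{witsenhausen} H. S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.}, 28, 1975.
\end{thebibliography}

\appendix

\section{Proofs of Propositions}\label{app:props}

We use two elementary facts throughout. For square-integrable $\Psi$, independence of the pairs gives
\begin{equation}\label{eqn:form}
\cL(\Psi)=\langle\Psi,(I-A^{\otimes m})\Psi\rangle\le\E\|\Psi\|_F^2 .
\end{equation}
For a summable sequence $\kappa_i\in[0,1]$ we have $\sum_i(\mu_i-\mu_r)\kappa_i\ge\sum_{i\le r}(\mu_i-\mu_r)$. Since $0\le\mu_r\le1$, this gives
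\begin{equation}\label{eqn:bath}
\sum_i\mu_i\kappa_i\ge M_r-\Big(r-\sum_i\kappa_i\Big)_+ .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:intl}}\label{app:intl}

Let $\Psi$ be the matrix of normalized columns, so $\cL(\Psi)=m\ell/2$. Then $W=\NZ/\sqrt d$ equals $\Psi$ times a diagonal contraction. Hence $\sigma_i(W)\le\min(1,\sigma_i(\Psi))$. By Cauchy--Schwarz, the numbers $\kappa_i=\E\sigma_i(W)^2$ have sum $\E\|W\|_F^2\ge m(1-\sqrt\tau)\ge k$. Now \eqref{eqn:bath} and Theorem~\ref{theo:main} give $M_k\le\sum_i\mu_i\kappa_i\le(1+\pi^2)m\ell/2$. \qed

\subsection{Proof of Proposition~\ref{prop:const}}\label{app:const}

The image is a uniform sign $\xi$. A view is $(u,\omega)$, where $u$ equals $\sqrt2\,\xi$ or $0$ with probability $\frac12$ each, and $\omega$ is independent and uniform on $[0,1]$. The operator $A$ has rank two, with $A1=1$ and $Au=u/2$. So $M_3=\frac32$. Also $\E u=\E u^3=0$ and $\E u^2=\operatorname{Var}(u^2)=1$.

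Let the rows $\psi^1,\psi^2,\psi^3$ of $\Psi$ be the Gram--Schmidt orthonormalization of $\mathbf 1$, $\mathbf u=(u_j)_j$ and $\mathbf u^2=(u_j^2)_j$. These vectors are dependent only if one of the three values of $u$ is missing, which has probability at most $3(3/4)^m$. In that case use $\omega$ in place of $u$. This event contributes exponentially small errors below.

With $\bar u$ the batch mean, consider
\[
v=\frac{\mathbf u-\bar u\mathbf 1}{\sqrt{m-1}},\qquad
w=\frac{\big(u_j\sum_{i\ne j}u_i\big)_j}{\sqrt{m(m-1)}}=\frac{m\bar u\,\mathbf u-\mathbf u^2}{\sqrt{m(m-1)}} .
\]
These are unit vectors of $L^2(\nu^m;\R^m)$. They are eigenvectors of $A^{\otimes m}$ with eigenvalues $\frac12$ and $\frac14$. Since $A^{\otimes m}\succeq0$ and $\psi^1$ is constant, \eqref{eqn:form} gives
\[
3-\cL(\Psi)\ge1+\tfrac12\langle\psi^2,v\rangle^2+\tfrac14\langle\psi^3,w\rangle^2 .
\]
Let $V$ be the unbiased sample variance of $\mathbf u$. Up to exponentially small errors, $\langle\psi^2,v\rangle^2=(\E\sqrt V)^2=1-\operatorname{Var}\sqrt V$. By the delta method this is $1-\frac{1+o(1)}{4m}$. The required uniform integrability follows from $|\sqrt V-1|\le|V-1|$ and $\E(V-1)^4=O(m^{-2})$.

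Let $D$ be the distance from $\mathbf u^2$ to the span of $\mathbf 1$ and $\mathbf u$. By the law of large numbers, the bounded variable $D/\sqrt m$ tends to $1$. As $\psi^3\perp\mathbf u$, up to exponentially small errors we have
$\langle\psi^3,w\rangle^2=(\E D)^2/(m(m-1))=\frac{1+o(1)}m$.
Therefore $\cL(\Psi)\le\frac32-\frac{1+o(1)}{8m}$. \qed

\subsection{Proof of Proposition~\ref{prop:device}}\label{app:device}

The image is a fair bit, and a view is this bit together with independent uniform noise. Then $A$ is a projection of rank two, so $M_r=r-2$. Each sample outputs $n^{-1/2}$ times the $s$-th basis vector of $\R^{n+1}$, where $s\in\{0,\dots,n\}$ is the number of ones on its device. Both views give the same output, so $\cL=0$. With probability tending to one, the $r$ counts are distinct. The output then has $r$ singular values equal to $1$. \qed

\section{Proofs of Theorems}\label{app:theos}

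\subsection{Four Lemmas}

Let $H_j$ be $H$ acting on the variable $x_j$, and let $\HH=\sum_jH_j$. Let $X^{(j)}$ be $X$ with $x_j$ replaced by $x_j'$. For a vector- or matrix-valued $\Phi\in L^2(\nu^m)$, write $\|\Phi\|_2^2=\E\|\Phi\|_F^2$ and
\begin{equation}\label{eqn:energy}
\cE(\Phi)=\langle\Phi,\HH\Phi\rangle=\tfrac12\sum_j\E\|\Phi(X)-\Phi(X^{(j)})\|_F^2 .
\end{equation}
The energy $\cE$ can be much larger than $\cL$. The first lemma removes this difficulty.

\begin{lemma}[Smoothing]\label{lem:smooth}
For every square-integrable batch transformation $\Psi$ there is another one, $\Phi$, with $\cE(\Phi)+\|\Psi-\Phi\|_2^2\le\cL(\Psi)$.
\end{lemma}

\begin{proof}
Take $\Phi=(I+\HH)^{-1}\Psi$. It is equivariant because $\HH$ commutes with permutations of the variables. The left side equals $\langle\Psi,\HH(I+\HH)^{-1}\Psi\rangle$. For $h_j\in[0,1]$ we have $\prod_j(1-h_j)\le(1+\sum_jh_j)^{-1}$. The $H_j$ commute, so
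\begin{equation}\label{eqn:resolvent}
A^{\otimes m}\preceq(I+\HH)^{-1}.
\end{equation}
The claim now follows from \eqref{eqn:form}.
\end{proof}

For a matrix with singular value decomposition $W=\sum_i\sigma_iu_iv_i^T$ and a continuous odd function $\theta$, put $\theta[W]=\sum_i\theta(\sigma_i)u_iv_i^T$. This operation commutes with column permutations. Functions defined on $[0,\infty)$ are extended to be odd. The next lemma is standard \citep[cf.][]{kittaneh}.

\begin{lemma}\label{lem:lip}
Given $W,W'$, there are finitely many reals $a_i,b_j$ and weights $w_{ij}\ge0$ such that, for every such $\theta$,
\[
\|\theta[W]-\theta[W']\|_F^2=\sum_{i,j}w_{ij}\big(\theta(a_i)-\theta(b_j)\big)^2 .
\]
In particular, if $\theta$ is $L$-Lipschitz, then so is $W\mapsto\theta[W]$.
\end{lemma}

\begin{proof}
Applying $\theta$ to the symmetric dilation $\left(\begin{smallmatrix}0&W\\W^T&0\end{smallmatrix}\right)$ gives the dilation of $\theta[W]$. Let $(a_i,\xi_i)$ and $(b_j,\xi_j')$ be orthonormal eigensystems of the dilations of $W$ and $W'$. Computing the Frobenius norm in these two bases gives the formula, with $w_{ij}=\frac12\langle\xi_i,\xi_j'\rangle^2$. For the last claim, compare with $\theta(a)=a$.
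\end{proof}

We now construct the antisymmetric functions. For $\Theta\in\R^{d\times m}$, let
\[
\Omega=\begin{pmatrix}0&-\Theta\\ \Theta^T&0\end{pmatrix},
\]
and let $Q$ consist of the first $d$ columns of the orthogonal matrix $e^{\Omega}$. Index the last $m$ rows of $Q$ by the samples. For $S\subseteq\{1,\dots,m\}$, let $F_S(\Theta)$ be the vector of those $d\times d$ minors of $Q$ whose set of sample rows is exactly $S$. Put $F=(F_S)_S$.

\begin{lemma}[Lift]\label{lem:lift}
The map $F$ has the following properties.
\begin{enumerate}
\item[(a)] $\|F\|=1$. Moreover $\sum_{|S|=k}\|F_S\|^2=\Pr[N=k]$, where $N$ is a sum of independent Bernoulli variables with means $\sin^2\sigma_i(\Theta)$.
\item[(b)] Permuting the columns of $\Theta$ permutes the blocks $F_S$ correspondingly, up to signs that do not depend on $\Theta$. Exchanging two columns in $S$ changes the sign of $F_S$.
\item[(c)] $\|F(\Theta)-F(\Theta')\|\le\|\Theta-\Theta'\|_F$.
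\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a singular triple of $\Theta$ we have $Qu_i=(\cos\sigma_i\,u_i,\ \sin\sigma_i\,v_i)$. If $\Theta^Tu=0$, then $Qu=(u,0)$. By the Cauchy--Binet formula,
\[
\sum_St^{|S|}\|F_S\|^2=\det\big(Q^T\operatorname{diag}(I_d,tI_m)Q\big)=\prod_i(\cos^2\sigma_i+t\sin^2\sigma_i).
\]

(b) Permuting the columns of $\Theta$ conjugates $\Omega$ by a permutation of the last $m$ coordinates. This permutes the last $m$ rows of $Q$.

(c) The vector $F$ is the exterior product of the columns of $Q$. Along the segment from $\Theta$ to $\Theta'$,
\[
\frac{d}{dt}e^\Omega=e^\Omega W,\qquad W=\int_0^1e^{-s\Omega}\dot\Omega\,e^{s\Omega}\,ds .
\]
The matrix $W$ is skew-symmetric, and $\|W\|_F^2\le\|\dot\Omega\|_F^2=2\|\dot\Theta\|_F^2$. Orthogonal matrices act isometrically on exterior products, and $W$ has zero diagonal. So, with $\mathbf e_i$ the standard basis,
\[
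\|\dot F\|^2=\Big\|\sum_{i\le d}\mathbf e_1\wedge\dots\wedge W\mathbf e_i\wedge\dots\wedge\mathbf e_d\Big\|^2=\sum_{i\le d<j}W_{ji}^2\le\tfrac12\|W\|_F^2\le\|\dot\Theta\|_F^2 .\qedhere
\]
\end{proof}

A square-integrable Hilbert-valued map $f$ has a Schmidt decomposition $f(x)=\sum_i\sqrt{\kappa_i}\,e_i(x)b_i$. Here the $e_i\in L^2(\nu)$ are orthonormal, the vectors $b_i$ are orthonormal, and $\kappa_1\ge\kappa_2\ge\cdots$ are the eigenvalues of $\E f\otimes f$. Thus $\kappa_1=\sup_{\|u\|_2=1}\|\E\,uf\|^2$ and $\sum_i\kappa_i=\E\|f\|^2$. Summation by parts and Ky Fan's principle give $\cD(f)=\sum_i\kappa_i\cD(e_i)\ge\sum_i\mu_i\kappa_i$. By \eqref{eqn:bath},
\begin{equation}\label{eqn:kyfan}
\E f\otimes f\preceq I\quad\Longrightarrow\quad M_r\le\cD(f)+(r-\E\|f\|^2)_+ .
\end{equation}

\begin{lemma}[Exclusion]\label{lem:pauli}
Let $\Theta$ be a square-integrable batch transformation. Given $X$, let $N$ be as in Lemma~\ref{lem:lift}(a) for $\Theta(X)$. There is an $m$-admissible $f$ with
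\[
\E\|f\|^2=\E N\qquad\text{and}\qquad\E M_N\le\cD(f)\le\cE(\Theta).
\]
\end{lemma}

\begin{proof}
Regard $F_S=F_S(\Theta(X))$ as a function of $X$. For $1\le k\le\min(d,m)$ put $G_k=F_{\{1,\dots,k\}}$ and $p_k=\Pr[N=k]$. By Lemma~\ref{lem:lift}(a,b), $G_k$ is antisymmetric in $x_1,\dots,x_k$, and $p_k=\binom mk\|G_k\|_2^2$. Define
\[
f_k(x)=\sqrt{k\tbinom mk}\;G_k(x,\cdot),\qquad f=\bigoplus_kf_k ,
\]
where $f_k(x)$ is viewed as an $L^2$ function of $x_2,\dots,x_m$. Then $\E\|f_k\|^2=kp_k$, so $\E\|f\|^2=\E N$.

\emph{Covariance.} Fix a unit vector $u\in L^2(\nu)$, and let $P_j$ be the projection onto $u$ in the variable $x_j$. For $i<j\le k$, the function $P_iP_jG_k$ is both symmetric and antisymmetric in $x_i,x_j$, so it vanishes. Thus $P_1G_k,\dots,P_kG_k$ are mutually orthogonal, and
\[
\sum_{j\le k}\|P_jG_k\|_2^2=\Big\langle G_k,\sum_{j\le k}P_jG_k\Big\rangle\le\|G_k\|_2\Big(\sum_{j\le k}\|P_jG_k\|_2^2\Big)^{1/2}.
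\]
The $k$ summands on the left are equal, so $k\|P_1G_k\|_2^2\le\|G_k\|_2^2$. Hence
\begin{equation}\label{eqn:pauli}
\|\E\,uf_k\|^2=k\tbinom mk\|P_1G_k\|_2^2\le p_k .
\end{equation}
Summing over $k$ gives $\E f\otimes f\preceq I$.

\emph{Norm.} Since $k\binom mk=m\binom{m-1}{k-1}$, Lemma~\ref{lem:lift}(a,b) gives
\[
\|f(x)\|^2=m\,\E\Big[\sum_{S\ni1}\|F_S\|^2\;\Big|\;x_1=x\Big]\le m .
\]

\emph{Energy.} By Lemma~\ref{lem:lift}(b), positivity of the $H_j$, and Lemma~\ref{lem:lift}(c) inserted in \eqref{eqn:energy},
\[
\cD(f)=\sum_kk\tbinom mk\langle G_k,H_1G_k\rangle=\sum_S\sum_{j\in S}\langle F_S,H_jF_S\rangle\le\cE(F)\le\cE(\Theta).
\]
Finally, if $p_k>0$, then \eqref{eqn:pauli} allows us to apply \eqref{eqn:kyfan} to $f_k/\sqrt{p_k}$ with $r=k$. This gives $\cD(f_k)\ge p_kM_k$. Summing over $k$ gives $\cD(f)\ge\E M_N$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:main}}\label{app:main}

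Clipping the singular values of $\Psi$ at a level $R\ge1$ does not increase $\cL$, by Lemma~\ref{lem:lip}, and it leaves $\Delta_r$ unchanged. By monotone convergence we may therefore assume that $\Psi$ is bounded, both here and in the next proof. Let $\Phi$ be given by Lemma~\ref{lem:smooth}.

For $s>0$ and $a\ge0$ put $\theta_s(a)=\frac\pi2\min(a^2/s,1)$. Apply Lemma~\ref{lem:pauli} to $\theta_s[\Phi]$. Each $i$ with $\sigma_i(\Phi)^2\ge s$ contributes a Bernoulli variable of mean one, so $N$ is at least the number of such $i$. Therefore
\begin{equation}\label{eqn:level}
\sum_i\mu_i\Pr[\sigma_i(\Phi)^2\ge s]\le\E M_N\le\cE(\theta_s[\Phi]).
\end{equation}
For every $a\ne0$,
\[
\int_0^\infty\theta_s'(a)^2\,ds=\int_{a^2}^\infty\frac{\pi^2a^2}{s^2}\,ds=\pi^2 .
\]
By Cauchy--Schwarz and Fubini, $\int_0^\infty(\theta_s(a)-\theta_s(b))^2ds\le\pi^2(a-b)^2$ for all real $a,b$. The weights in Lemma~\ref{lem:lip} do not depend on $\theta$, so
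\[
\int_0^\infty\|\theta_s[W]-\theta_s[W']\|_F^2\,ds\le\pi^2\|W-W'\|_F^2 .
\]
Integrating \eqref{eqn:level} over $s$ and using \eqref{eqn:energy}, we obtain $\sum_i\mu_i\E\sigma_i(\Phi)^2\le\pi^2\cE(\Phi)$. The triangle inequality, Mirsky's inequality and $\mu_i\le1$ now give
\[
\Big(\sum_i\mu_i\E\sigma_i(\Psi)^2\Big)^{1/2}\le\pi\sqrt{\cE(\Phi)}+\|\Psi-\Phi\|_2\le\sqrt{(1+\pi^2)\,\cL(\Psi)} .
\]
The last step is Cauchy--Schwarz together with Lemma~\ref{lem:smooth}. \qed

\subsection{Proof of Theorem~\ref{theo:white}}\label{app:white}

The inequality $M_r\le\Gamma(r,m)$ follows from \eqref{eqn:kyfan}. Take $\Phi$ from Lemma~\ref{lem:smooth}, let $\theta(a)=\frac\pi2\min(a,1)$ for $a\ge0$, and let $f$ be given by Lemma~\ref{lem:pauli} for $\theta[\Phi]$. By Lemma~\ref{lem:lip}, $\cD(f)\le\frac{\pi^2}4\cE(\Phi)$. Since $0\le\cos\theta(a)\le\frac\pi2(1-a)_+$ for $a\ge0$,
\[
r-\E\|f\|^2\le\E\sum_{i\le r}\cos^2\theta(\sigma_i(\Phi))\le\frac{\pi^2}4\Delta_r(\Phi).
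\]
Mirsky's inequality gives $\sqrt{\Delta_r(\Phi)}\le\sqrt{\Delta_r(\Psi)}+\|\Psi-\Phi\|_2$. Hence, by Lemma~\ref{lem:smooth},
\[
\frac4{\pi^2}\Gamma(r,m)\le\cE(\Phi)+\Big(\sqrt{\Delta_r(\Psi)}+\|\Psi-\Phi\|_2\Big)^2\le\Big(\sqrt{\cL(\Psi)}+\sqrt{\Delta_r(\Psi)}\Big)^2\le2\cJ_r(\Psi).
\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{theo:univ}}\label{app:univ}

Put $\gamma=\Gamma(r,m)+r\delta$ and $\Lambda=16\log(1/\delta)$. Choose an $m$-admissible $f$ with $\cD(f)+(r-\E\|f\|^2)_+\le\gamma$, and let $\kappa_i,e_i$ come from its Schmidt decomposition. All constants in $O(\cdot)$ are universal.

\paragraph{Step 1: an encoder with orthonormal coordinates.}
Group the indices $1,2,\dots$ into consecutive blocks $B_1,B_2,\dots$, closing a block as soon as its mass $\kappa(B)=\sum_{i\in B}\kappa_i$ reaches $\frac12$. The $\kappa_i$ are nonincreasing and at most $1$, so every closed block has mass in $[\frac12,1]$. The mass left over is at most $\frac12$. Let $r'$ be the smaller of $r$ and the number of closed blocks. If $r'<r$, then $r-\E\|f\|^2\ge r-r'-\frac12\ge\frac12(r-r')$. In all cases $r-r'\le2\gamma$.

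With independent uniform signs $\epsilon_i$, define
\[
z_a=\sum_{i\in B_a}\epsilon_i\sqrt{\kappa_i/\kappa(B_a)}\;e_i\quad(a\le r'),\qquad z_a=0\quad(r'<a\le r).
\]
For every choice of signs, $z_1,\dots,z_{r'}$ are orthonormal. Also $\E_\epsilon\cD(z)\le2\cD(f)$. The function $v(x)=\E_\epsilon\|z(x)\|^2$ satisfies $v\le2\|f\|^2\le2m$ and $\E v=r'$.

A Rademacher sum $Y$ of variance one satisfies $\E e^{tY}\le e^{t^2/2}$. Averaging over $t\sim\mathcal N(0,\frac12)$ gives $\E e^{Y^2/4}\le\sqrt2$. When $v(x)>0$, the ratio $U=\|z(x)\|^2/v(x)$ is a convex combination of such squares, so $\E_\epsilon e^{U/4}\le\sqrt2$. The event $\|z(x)\|^2>\Lambda m$ implies $U>\Lambda/2$, and then $U\le8e^{U/8}\le8\delta e^{U/4}$. So the quantity
\[
\zeta=\E_x\big[\|z(x)\|^2\,\mathbf 1\{\|z(x)\|^2>\Lambda m\}\big]
\]
satisfies $\E_\epsilon\zeta\le12r\delta$. Fix signs for which $\cD(z)+\zeta\le14\gamma$.

\paragraph{Step 2: few singular values are small.}
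Let $G=[z(x_1),\dots,z(x_n)]/\sqrt n$, and let $b$ be the number of $i\le r$ with $\sigma_i(G)<\frac12$. Put $\tilde z=z\,\mathbf 1\{\|z\|^2\le\Lambda m\}$. On $\R^{r'}$, the matrix $I-\E\tilde z\tilde z^T$ is positive semidefinite with trace $\zeta$. So $\E\tilde z\tilde z^T\succeq\frac12I$ on a subspace $V\subseteq\R^r$ of codimension at most $r-r'+2\zeta$.

We follow the method of \citet{ahlswede}. Let $R_j$ be the compression of $\tilde z(x_j)\tilde z(x_j)^T/(\Lambda m)$ to $V$. As $0\preceq R_j\preceq I$,
\[
\E e^{-R_j}\preceq I-(1-e^{-1})\E R_j\preceq e^{-0.31/(\Lambda m)}I .
\]
Repeated use of the Golden--Thompson inequality gives $\E\tr e^{-\sum_jR_j}\le re^{-0.31n/(\Lambda m)}$. So the expected number of eigenvalues of $\sum_jR_j$ below $n/(4\Lambda m)$ is at most $re^{-0.06n/(\Lambda m)}\le r\delta$. The compression of $GG^T$ to $V$ dominates $(\Lambda m/n)\sum_jR_j$. By interlacing,
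\[
\E b\le r-r'+2\zeta+r\delta=O(\gamma).
\]

\paragraph{Step 3: ZCA and IterNorm.}
Let $\Psi=\NZ/\sqrt n$ be either output. It has the singular vectors of $G$, and its singular values lie in $[0,1]$. ZCA sends every $\sigma_i(G)\ge\frac12$ to $1$. For IterNorm, Markov's inequality gives $\|G\|_F^2\le r/\delta$ with probability at least $1-\delta$. On this event, the iteration \eqref{eqn:iternorm} for such a singular value starts from at least $\frac12\sqrt{\delta/r}$. We have
\[
p(t)\ge\tfrac{11}8t\ \text{ on }[0,\tfrac12],\qquad 0\le1-p(t)=\tfrac12(1-t)^2(2+t)\le\tfrac58(1-t)\ \text{ on }[\tfrac12,1].
\]
So after any $T\ge C\log(r/\delta)$ steps the value is at least $1-\delta$.

Let $\Psi^\flat=\theta[G]$ with $\theta(a)=\min(2a,1)$ for $a\ge0$. In both cases, each of the quantities
\[
\|\Psi-\Psi^\flat\|_2^2,\qquad\Delta_r(\Psi),\qquad\E\tr(I_r-\Psi\Psi^T)
\]
is at most $\E b+3r\delta=O(\gamma)$. The third one bounds the expected trace loss, since the diagonal entries of $\Psi\Psi^T$ lie in $[0,1]$. By Lemma~\ref{lem:lip}, $\cL(\Psi^\flat)\le4\cL(G)=4\cD(z)$. Finally, \eqref{eqn:form} gives $\cL(\Psi)\le2\cL(\Psi^\flat)+2\|\Psi-\Psi^\flat\|_2^2=O(\gamma)$. \qed

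\subsection{Proof of Theorem~\ref{theo:large}}\label{app:large}

Let $\psi_j$ be the columns of $\Psi$. Let $A'$ and $\HH'$ be the analogues of $A^{\otimes m}$ and $\HH$ on the variables $x_2,\dots,x_m$. By \eqref{eqn:form} and equivariance,
$\mathcal R(\Psi)=r-m\langle\psi_1,(A\otimes A')\psi_1\rangle$.
Define
\[
v_a=\sqrt m\,\E_{x_1}[\phi_a(x_1)\psi_1],\qquad w_a=\langle v_a,A'v_a\rangle .
\]
The function $v_a$ is symmetric in $x_2,\dots,x_m$. The min--max principle gives
$A\preceq(1-\mu_{r+1})I+\sum_{a\le r}(\mu_{r+1}-\mu_a)\,\phi_a\otimes\phi_a$.
Since $0\preceq A'\preceq I$ and $m\|\psi_1\|_2^2\le r$, it follows that
\begin{equation}\label{eqn:wa}
\mathcal R(\Psi)\ge M_r+\sum_{a\le r}(\mu_{r+1}-\mu_a)(1-w_a).
\end{equation}

Fix $a$ and put $y=A'v_a$. Let $y_j$ be $y$ evaluated on the batch with $x_j$ removed, and let $\bar y$ be the mean of the $y_j$. Then $\|\bar y\|_2^2\le\|y\|_2^2\le w_a$. Moreover,
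\[
\E\sum_j\|y_j-\bar y\|^2=\frac{m-1}2\,\E\|y_1-y_2\|^2=\sum_{j=2}^m\E\operatorname{Var}_{x_j}(y)\le\frac{\langle y,\HH'y\rangle}{\mu_2}\le\frac{w_a}{\mu_2},
\]
where the last step uses $A'\HH'\preceq I$, a consequence of \eqref{eqn:resolvent}. By equivariance,
\[
w_a=\frac1{\sqrt m}\E\langle\Psi\phi_a(X),\bar y\rangle+\frac1{\sqrt m}\E\sum_j\phi_a(x_j)\langle\psi_j,y_j-\bar y\rangle .
\]
Apply Cauchy--Schwarz to both terms, using $\|\Psi\phi_a(X)\|\le\|P_\Psi\phi_a(X)\|$ and $\|\Psi\|_F^2\le r$. This gives $w_a\le(\sqrt{1-\mathrm{res}_a}+\eta)\sqrt{w_a}$. Hence $1-w_a\ge\mathrm{res}_a-2\eta-\eta^2$, and \eqref{eqn:wa} yields the stated inequality.

For the matching upper bound, let $\Psi$ be ZCA whitening of $z=(\phi_1,\dots,\phi_r)$, and put $G=Z/\sqrt m$. Then $\cL(G)=M_r$. Both $\|\Psi-G\|_F^2$ and $\tr(I-\Psi\Psi^T)$ are at most $\|GG^T-I\|_F^2$, whose mean is at most $r^2\beta^2/m$. So $\mathcal R(\Psi)\to M_r$ by \eqref{eqn:form}. The remaining claims follow because $\eta\to0$. \qed

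\subsection{Proof of Theorem~\ref{theo:probe}}\label{app:probe}

We may assume $r\le m$ and $qm\ge1$, since otherwise the bound exceeds one. Let $P$ be the projection onto the row space of $Z$, and let $k\le r$ be its rank.

\paragraph{Step 1: the labels are close to the row space.}
Let $Y_0$ be the matrix with one-hot label columns, divided by $\sqrt{3qm}$. Let $Y$ be $Y_0$ with its singular values clipped at $1$. The rows of $Y_0$ are orthogonal, so clipping does not change the rows of classes with at most $3qm$ members. By Lemma~\ref{lem:lip}, $\cL(Y)\le\cL(Y_0)=\alpha/(3q)$.

Stack $\Psi$ on top of $Y$. The result is again a batch transformation. Let $Q$ be the projection onto its top $r$ right singular vectors, and put $t=\|\Psi(I-Q)\|_F^2+\|Y(I-Q)\|_F^2$. This is the sum of its spectrum beyond rank $r$, so \eqref{eqn:tail} gives
\[
\E t\le\frac{1+\pi^2}{\mu_{r+1}}\Big(\cL(\Psi)+\frac{\alpha}{3q}\Big).
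\]
Choose right singular vectors $v_1,\dots,v_k$ of $\Psi$ that span the range of $P$, and note that $\sigma_i=\sigma_i(\Psi)$ vanishes for $i>k$. We have $\|(I-Q)v_i\|\le\sigma_i\|(I-Q)v_i\|+(1-\sigma_i)_+$. Therefore
\[
\|Q(I-P)\|_F^2=r-k+\sum_{i\le k}\|(I-Q)v_i\|^2\le2\|\Psi(I-Q)\|_F^2+2\sum_{i\le r}(1-\sigma_i)_+^2 .
\]
Since $Y$ is a contraction, $\|Y(I-P)\|_F\le\|Y(I-Q)\|_F+\|Q(I-P)\|_F$. Hence
\begin{equation}\label{eqn:insample}
\E\|Y(I-P)\|_F^2\le4\,\E t+4\Delta_r(\Psi).
\end{equation}

\paragraph{Step 2: leave one out.}
Treat $x_1$ as the test point and the other samples as the training set. If $P_{11}<1$, then $z(x_1)$ lies in the span of the training embeddings. The usual least squares identity then says that the test residual equals the residual at $x_1$ of the fit on all $m$ points, divided by $1-P_{11}$. The probe is correct unless one of the following events occurs.
\begin{enumerate}
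\item[(i)] $P_{11}>\frac12$. This has probability at most $2r/m$, because $\E P_{11}\le r/m$.
\item[(ii)] The class of $x_1$ has more than $2qm$ training examples. By Chebyshev's inequality this has probability at most $1/(qm)$.
\item[(iii)] $P_{11}\le\frac12$, and some fitted class has a test residual of size at least $\frac12$.
\end{enumerate}
In case (iii), the residual of the fit on all $m$ points is at least $\frac14$ in size, and the class has at most $2qm+1\le3qm$ members. So the first column of $Y(I-P)$ has squared norm at least $1/(48qm)$. By Markov's inequality and exchangeability, this has probability at most $48q\,\E\|Y(I-P)\|_F^2$. Adding the three probabilities and using \eqref{eqn:insample} and $\mu_{r+1}\le1$ completes the proof. \qed

\end{document}
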